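# Convex Optimization via Randomized Feedbacks

Claude

*Autonomous unpublished manuscript*

## Preface

Kryazhimskii [1] solved a convex program with many linear equations by a sequence of problems in which the equations are collapsed into one inequality. About $\epsilon^{-2}$ such problems give accuracy $\epsilon$. The present study asks whether a better feedback, allowed to keep several aggregated constraints, can be faster.

In high dimension the answer depends on randomization. Deterministic feedbacks gain nothing, even with half as many aggregates as equations. Randomized feedbacks that keep a fixed fraction gain almost a square root. The results count subproblems and are asymptotic; the constants are far too large for practical use.

## Abstract

A convex function is minimized over a convex compact set subject to $r$ linear equations. The function and the set are accessible only through subproblems in which the equations are priced and replaced by $m$ aggregated inequalities. The output is a convex combination of subproblem solutions. For $2\le m\le r$, a randomized feedback is constructed that reaches relative accuracy $\epsilon$, with probability at least $1-\epsilon$, after $(r/m)^{5/2}\ln(2m)\,\epsilon^{-1-o(1)}$ subproblems. No smoothness, strong convexity or constraint qualification is assumed. In contrast, deterministic feedbacks need exactly $\lceil\epsilon^{-2}\rceil$ subproblems in the worst case if $r\ge m+2\epsilon^{-2}$. The randomized exponent of $\epsilon$ is optimal: order $1/(\epsilon\ln(1/\epsilon))$ subproblems are necessary if $m\le r/2$ and $r\ge C\epsilon^{-3}\ln(1/\epsilon)$. Some power of $r/m$ is also unavoidable.

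**Key words:** convex programming, constraint aggregation, feedback, randomization, oracle complexity.

**AMS subject classification:** 90C25, 90C06, 68Q25, 68W20.

## 1 Approach

### 1.1 Problem: Setting, Assumptions, Examples

Consider a feasible problem

$$\text{minimize } J(x),\quad x\in M,\quad Fx=b, \tag{1.1}$$

with $J$ convex on $\mathbf R^n$, $M$ convex and compact, and $F$ an $r\times n$ matrix. Let $J^0$ be the optimal value, and write $z(u)=Fu-b$. Bounds for $|J|$ and for the euclidean norm $|z|$ on $M$ are assumed known. We scale so that

$$|J(u)|\le1,\quad |z(u)|\le 1\qquad(u\in M).$$

An *$\epsilon$-solution* is an $x\in M$ with $|z(x)|\le\epsilon$ and $J(x)\le J^0+\epsilon$.

An *$m$-aggregated problem* has the form

$$\text{minimize } \alpha J(u)+p^Tz(u),\quad u\in M,\quad G^Tz(u)\le\gamma, \tag{1.2}$$

where $\alpha>0$, $p\in\mathbf R^r$, $\gamma\in\mathbf R^m$, and $G$ is an $r\times m$ matrix. For example, if $M$ is a box and $J$ is linear or quadratic, then (1.2) is a linear or quadratic program with $m$ rows in place of $r$.

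Throughout, $c$ and $C$ denote positive absolute constants, and $\Lambda=\ln(1/\epsilon)$.

### 1.2 Feedbacks

A *call* submits $(\alpha,p,G,\gamma)$. It receives an arbitrary solution $u$ of (1.2) together with $J(u)$, or a report of infeasibility. A *feedback* chooses each call from the previous answers, possibly at random, and outputs a convex combination of the solutions received. It has no other access to $J$ and $M$. Only calls are counted.

**Remark 1.1** With $Q(t,x)=M$, both feedbacks of [1, Section 2] fit this pattern, the output being the ratio $x(t)/t$ for the system $\dot x=u$. The $\alpha$-shifting feedback has $G=0$. The half-space shifting feedback has $m=1$, $p=0$, $\gamma=0$, and $G$ equal to the accumulated residual. By [1, Lemma 2.4], after $k$ calls its output satisfies

$$|z(x)|\le k^{-1/2},\qquad J(x)\le J^0. \tag{1.3}$$

Our class is wider. Feedbacks may use the whole history, and (1.2) need not be a relaxation of (1.1).

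### 1.3 Outline of the Method

The main result, Theorem 3.1, gives for $2\le m\le r$ a randomized feedback that finds an $\epsilon$-solution with high probability in

$$(r/m)^{5/2}\,\ln(2m)\;\epsilon^{-1}\exp(C\sqrt\Lambda) \tag{1.4}$$

calls. For instance, if $r\approx\epsilon^{-2}$, this is $\epsilon^{-1-o(1)}$ for $m\approx r/100$ and $\epsilon^{-3/2-o(1)}$ for $m\approx r^{0.9}$. In both cases deterministic feedbacks need order $\epsilon^{-2}$ calls. Lower bounds are proved in Section 4.

Half-space shifting grew into the constraint aggregation principle (Ermoliev, Kryazhimskii and Ruszczyński [2]; see also Davidson [3]). To our knowledge, the best bounds valid for all problems in the present model were (1.3) and the cutting plane bound, which is $r$ up to logarithms (Nemirovski and Yudin [4]). Single randomly aggregated problems were analysed by Vu, Poirion and Liberti [5] and by Dey and Xu [6]. The iterative sketch of Pilanci and Wainwright [7] converges linearly when $m$ dominates the squared Gaussian width of a tangent cone, which in general is of order $r$. Randomized smoothing (Duchi, Bartlett and Wainwright [8]) reduces the number of parallel rounds, but not the number of calls.

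We start from Nesterov's smoothed dual function $\Phi$ [9]. An accelerated method needs about $1/\epsilon$ evaluations of $\Phi$, but each evaluation involves the full penalty $|z(u)|^2$. The construction has three steps.

1. Random aggregates evaluate $\Phi$ quickly at points where its curvature, averaged over directions, is small (Lemma 2.5). This combines ideas of [7] and of the local conditional gradient step of Garber and Hazan [10].
2. A randomly shifted point has this property with overwhelming probability (Lemma 2.4).
3. Acceleration needs a fixed function, and its iterates may steer fixed shifts into bad points. We therefore build one convex function $\Psi\approx\Phi$ from a random tree of shifts. It can be modelled accurately at *every* point of the unit ball by visiting few nodes (Lemma 3.3).

The third step is the main new device. The tree resembles those used in optimal stopping (Broadie and Glasserman [11]). The outer loop is Nesterov's method in the model form of Gasnikov and Tyurin [12].

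## 2 Cuts

### 2.1 Penalty and Parameters

In Sections 2 and 3 we assume $2\le m\le r$ and take $J$ linear. The latter loses nothing: replace $M$ by $\{(u,j):u\in M,\ J(u)\le j\le1\}$ and $J$ by $j$. Since $\alpha>0$, the calls are unchanged, and the objective is now known at all convex combinations of answers.

Put $\Pi_\alpha(u)=\alpha J(u)+\frac12|z(u)|^2$ and $\tau=\epsilon^2/200$.

**Lemma 2.1** *Let $\alpha$ run through $\tau,2\tau,4\tau,\dots$ up to the first value $\ge\epsilon$, and let $x_\alpha$ minimize $\Pi_\alpha$ on $M$ to within $\tau$. Then some $x_\alpha$ is an $\epsilon$-solution. Hence so is the one with least $J$ among those with $|z(x_\alpha)|\le\epsilon$.*

**Proof.** Comparison with a solution of (1.1) gives

$$\alpha(J(x_\alpha)-J^0)+\tfrac12|z(x_\alpha)|^2\le\tau. \tag{2.1}$$

Thus $|z(x_\tau)|^2\le6\tau\le\epsilon^2$. Take the largest $\alpha$ with $|z(x_\alpha)|\le\epsilon$. If it is the last value, (2.1) finishes the proof.

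Otherwise $|z(x_{2\alpha})|>\epsilon$. Let $z_\alpha$ be the residual of an exact minimizer of $\Pi_\alpha$. Strong convexity in $z$ gives $|z(x_\alpha)-z_\alpha|\le\sqrt{2\tau}=\epsilon/10$, and likewise for $2\alpha$. The optimality conditions for $\alpha$ and $2\alpha$ combine to $(2z_\alpha-z_{2\alpha})^T(z_{2\alpha}-z_\alpha)\ge0$, so $|z_{2\alpha}|\le2|z_\alpha|$. Therefore $|z(x_\alpha)|>0.35\epsilon$, and (2.1) yields $J(x_\alpha)\le J^0$. □

Fix $\alpha$ and set

$$d=\lceil\sqrt\Lambda\rceil,\qquad K=10^5,\qquad \eta=4/\tau,\qquad P_i=K^{5(i+1)}\eta\quad(0\le i\le d),$$

$$L=15000\,P_d\,r/m,\qquad \mu=r\eta/L.$$

Let $\delta$ be the power of two with $\epsilon^5/2<\delta\le\epsilon^5$, and put

$$S=\{1,\tfrac12,\tfrac14,\dots,\delta\},\qquad B=\lceil\Lambda^2L/\eta+\delta^{-2/d}\rceil.$$

The following is assumed until Theorem 3.1, where it is removed.

**Condition 2.1** The accuracy $\epsilon$ is below a sufficiently small absolute constant, $m/r\ge\epsilon$, and $\mu\ge\Lambda^2$.

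Under this condition,

$$L\le\epsilon^{-4},\quad B\le\epsilon^{-2},\quad B\mu\ge r\Lambda^2,\quad B^{1-d}\le\delta,\quad |S|=O(\Lambda). \tag{2.2}$$

A probability is called *negligible* if it is at most $\exp(-c\Lambda^2)$.

### 2.2 Excess of Curvature

For $y\in\mathbf R^r$ define

$$\ell_u(y)=y^Tz(u)-\alpha J(u)-\frac{|z(u)|^2}{2L},\qquad \Phi(y)=\max_{u\in M}\ell_u(y).$$

The function $\Phi$ is convex and 1-Lipschitz, and its gradient is $L$-Lipschitz [9]. Recall that a nonnegative function $\psi$ with $\beta$-Lipschitz gradient satisfies $|\nabla\psi|^2\le2\beta\psi$. For $\psi=\Phi-\ell_u$ this gives

$$\Phi(y)-\ell_u(y)\le\omega\ \Longrightarrow\ \Phi(y+\zeta)-\ell_u(y+\zeta)\le2\omega+L|\zeta|^2. \tag{2.3}$$

Below, $g,g',g_1,\dots$ are independent $N(0,I/r)$ vectors. Put

$$D(y,\zeta)=\Phi(y+\zeta)-\Phi(y)-\nabla\Phi(y)^T\zeta,\qquad \Delta(y,\zeta)=\tfrac12[D(y,\zeta)+D(y,-\zeta)],$$

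$$\varphi(y,s)=\mathbf E\,\Phi(y+sg)-\Phi(y)=\mathbf E\,D(y,sg)=\mathbf E\,\Delta(y,sg).$$

The function $\varphi(y,\cdot)$ is convex and nondecreasing for $s\ge0$, and $0\le\varphi(y,s)\le s$. Define the *excess*

$$\operatorname{ex}(y,P)=\sup_{s\ge0}\,[\varphi(y,s)-Ps^2]\in[0,\,1/(4P)].$$

For $P\ge1$, scales above 1 contribute nothing to the supremum, and scales below $\delta$ contribute at most $\delta$. Any other scale can be *rounded up* to an element of $S$ at most twice as large.

**Lemma 2.2** *For $P>0$ and $\kappa\ge1$,*

$$\operatorname{ex}(y,\kappa P)\le\operatorname{ex}(y,P)/\kappa, \tag{2.4}$$

$$\operatorname{ex}(y+\zeta,2P)\le\tfrac12\operatorname{ex}(y,P)+\tfrac12D(y,2\zeta)\le\tfrac12\operatorname{ex}(y,P)+L|\zeta|^2. \tag{2.5}$$

**Proof.** Convexity gives $\varphi(y,s)\le\varphi(y,\kappa s)/\kappa$, hence (2.4). As $D(y,\cdot)$ is nonnegative and convex,

$$\varphi(y+\zeta,s)\le\mathbf E\,D(y,\zeta+sg)\le\tfrac12D(y,2\zeta)+\tfrac12\varphi(y,2s), \tag{2.6}$$

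which implies (2.5). □

**Lemma 2.3** *Fix $y$, $s>0$ and $k\ge1$, and let $X=k^{-1}\sum_{l\le k}\Delta(y,sg_l)$. With probability at least $1-2\exp(-k\mu/16)$,*

$$X\le2\varphi(y,s)+\eta s^2/2,\qquad \varphi(y,s)\le2X+\eta s^2/2.$$

**Proof.** Regard $X$ as a function of the standard Gaussian vector $(\sqrt r\,g_l)_{l\le k}$. It is nonnegative, and its gradient is Lipschitz with constant $\beta=Ls^2/(kr)=\eta s^2/(k\mu)$. So $\sqrt X$ is $\sqrt{\beta/2}$-Lipschitz. The Gaussian Poincaré and concentration inequalities [13] give

$$\operatorname{Var}\sqrt X\le\beta/2,\qquad \mathbf P\{|\sqrt X-\mathbf E\sqrt X|>\lambda\}\le2\exp(-\lambda^2/\beta).$$

Take $\lambda=s\sqrt\eta/4$. Since $\mathbf EX=\varphi(y,s)$ and $\mu\ge8$, we obtain $|\sqrt X-\sqrt{\varphi(y,s)}|\le s\sqrt\eta/2$ with the stated probability. Squaring gives both inequalities. □

The next lemma says that if the averaged curvature is small above scale $s$, then after a random shift of size $s$ it is small at all scales.

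**Lemma 2.4** *Let $P\ge\eta$, $s\in S$ and $\operatorname{ex}(y,P)\le Ps^2$. Then $\operatorname{ex}(y+sg,544P)\le\delta$ with probability at least $1-\exp(-\mu/32)$.*

**Proof.** Put $\zeta=sg$. As $\varphi(y,4s)\le17Ps^2$, Lemma 2.3 gives $\Delta(y,4\zeta)\le42Ps^2$, except with probability $2\exp(-\mu/16)$. On this event,

$$D(y,\lambda\zeta)\le84Ps^2\qquad(|\lambda|\le4). \tag{2.7}$$

Then (2.6) yields $\varphi(y+\zeta,\sigma)\le45P\sigma^2$ for all $\sigma\ge s$.

Now fix $\sigma\in S$ with $\sigma\le s$, and let

$$h(\xi)=\int_0^1\mathbf E\,D(y,\xi+\sigma\sqrt\lambda\,g')\,d\lambda.$$

This function is nonnegative and $C^2$, with $0\preceq\nabla^2h\preceq LI$. The heat equation gives

$$\varphi(y+\xi,\sigma)=\frac{\sigma^2}{2r}\operatorname{tr}\nabla^2h(\xi). \tag{2.8}$$

Put $v(\xi)=\nabla h(\xi)-\nabla h(0)$. By (2.6), on the event (2.7) both $h(2\zeta)$ and $h(-\zeta)$ are at most $45Ps^2$. Convexity then gives

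$$\zeta^Tv(\zeta)\le[h(2\zeta)-h(\zeta)]+[h(-\zeta)-h(0)]\le90Ps^2. \tag{2.9}$$

The map $\xi\mapsto\xi+v(\xi)/L$ is a diffeomorphism of $\mathbf R^r$. Substituting it into the Gaussian density of $\zeta$, we get

$$1=\mathbf E\Big[\det\Big(I+\frac{\nabla^2h(\zeta)}L\Big)\exp\Big(-\frac r{2s^2}\Big(\frac{2\zeta^Tv(\zeta)}L+\frac{|v(\zeta)|^2}{L^2}\Big)\Big)\Big].$$

Use $|v(\zeta)|^2\le L\zeta^Tv(\zeta)$, and $\ln(1+\lambda)\ge\lambda/2$ for $\lambda\in[0,1]$:

$$\mathbf E\exp\Big(\frac1{2L}\Big[\operatorname{tr}\nabla^2h(\zeta)-\frac{3r}{s^2}\,\zeta^Tv(\zeta)\Big]\Big)\le1.$$

By Markov's inequality the square bracket is at most $2L\mu=2r\eta$, except with probability $\exp(-\mu)$. With (2.8) and (2.9), this gives $\varphi(y+\zeta,\sigma)\le136P\sigma^2$.

Take a union bound over these $\sigma$ and round up the other scales in $[\delta,s]$. The failure probability is at most $2\exp(-\mu/16)+|S|\exp(-\mu)\le\exp(-\mu/32)$. □

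### 2.3 Random Box Shifting

We use Gordon's inequality [14]: if $A$ is a nonempty closed subset of the sphere $\{|\xi|=R\}$ in $\mathbf R^r$, and $H$ is an $r\times k$ standard Gaussian matrix, then

$$\mathbf E\min_{\xi\in A}|H^T\xi|\ge R\,\mathbf E|N(0,I_k)|-\sqrt r\,\mathbf E\max_{\xi\in A}g^T\xi. \tag{2.10}$$

Note that $\mathbf E|N(0,I_k)|\ge\sqrt{2k/\pi}$.

**Lemma 2.5** *For any $y$, $O(\Lambda^3\ln 2m)$ calls produce a convex combination $u$ of answers such that $\Phi(y)-\ell_u(y)\le1/(2L)$ and, except with negligible probability,*

$$\Phi(y)-\ell_u(y)\le\max\{\operatorname{ex}(y,P_d),\delta\}. \tag{2.11}$$

We call $\ell_u$ a *cut at $y$*, and the left side of (2.11) its *gap*.

**Proof.** Write $\Gamma(u)=\Phi(y)-\ell_u(y)$, and take $u^*\in M$ with $\Gamma(u^*)=0$. Optimality of $u^*$ gives $|z(u)-z(u^*)|^2\le2L\Gamma(u)$. An initial call with $p=-y$, $G=0$, $\gamma=0$ yields $u$ with $\Gamma(u)\le1/(2L)$.

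Let $k=\lfloor m/2\rfloor$ and $\beta=\sqrt{2\ln(16k)}$. A *trial* draws $\rho$ uniformly from $S$, draws an $r\times k$ standard Gaussian matrix $H$, and solves

$$\text{minimize } \alpha J(w)+(z(u)/L-y)^Tz(w),\quad w\in M,\quad \|H^T(z(w)-z(u))\|_\infty\le\beta\rho. \tag{2.12}$$

This is a feasible $m$-aggregated problem. Let $u'$ be the answer. The trial replaces $u$ by a minimizer of $\Gamma$ on the segment $[u,u']$, which can be found without knowing $\Phi(y)$.

Up to a constant, the objective of (2.12) is the affine function

$$\Gamma_u(w)=\Gamma(w)-|z(w)-z(u)|^2/(2L).$$

Suppose (2.11) fails before a trial. With probability at least $1/|S|$ we draw $\rho$ with $2L\Gamma(u)\le\rho^2\le8L\Gamma(u)$. Condition on such a $\rho$. With probability at least $7/8$, $u^*$ is feasible in (2.12), and then $\Gamma_u(u')\le0$.

Put $R=5\beta\rho$ and

$$A=\{z(w)-z(u):\ w\in M,\ \Gamma(w)\le R^2/L,\ |z(w)-z(u)|=R\}.$$

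We claim that, with probability at least $1/4$,

$$\|H^T\xi\|_\infty>\beta\rho\quad\text{for all }\xi\in A. \tag{2.13}$$

We may assume $A\ne\emptyset$. Each $w$ in its definition satisfies $\Phi(y+sg)\ge\Phi(y)-R^2/L+sg^Tz(w)$. Since $\operatorname{ex}(y,P_d)<\Gamma(u)\le R^2/(2L)$,

$$s\,\mathbf E\max_{\xi\in A}g^T\xi\le\varphi(y,s)+R^2/L\le P_ds^2+2R^2/L.$$

Optimizing $s$ and using $m\le3k$, we bound the last term of (2.10) by $R\sqrt{8rP_d/L}\le0.04R\sqrt k$. Hence $Z=\min_{\xi\in A}|H^T\xi|/(R\sqrt k)$ has $\mathbf EZ\ge3/4$. Also $\mathbf EZ^2\le1$. The Cauchy–Schwarz inequality gives $\mathbf P\{Z\ge1/4\}\ge1/4$, and $Z\ge1/4$ implies (2.13).

Under (2.13) we have $|z(u')-z(u)|\le R$. Otherwise $[u,u']$ would contain a point $w$ with $|z(w)-z(u)|=R$. This point is feasible in (2.12) and has $\Gamma_u(w)\le\Gamma_u(u)=\Gamma(u)$. Thus $\Gamma(w)\le R^2/L$, contradicting (2.13).

Both events occur with probability at least $1/8$. In that case, for $\lambda\in[0,1]$,

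$$\Gamma(u+\lambda(u'-u))\le(1-\lambda)\Gamma(u)+\frac{\lambda^2R^2}{2L}\le(1-\lambda+100\beta^2\lambda^2)\Gamma(u).$$

So while (2.11) fails, each trial multiplies $\Gamma$ by at most $1-1/(400\beta^2)$ with conditional probability at least $1/(8|S|)$. No trial increases $\Gamma$, and $O(\beta^2\Lambda)$ successes suffice. By Chernoff's bound, $\lceil\beta^2\Lambda^3\rceil$ trials fail with negligible probability. □

**Lemma 2.6** *Let $\eta\le P\le P_d/K$ and $\omega\ge\delta$. There is a procedure $\mathrm{Test}(y,P,\omega)$, using $O(\Lambda)$ cuts, which except with negligible probability accepts if $\operatorname{ex}(y,P)\le\omega$ and rejects if $\operatorname{ex}(y,KP)>\omega$.*

**Proof.** Let $\tilde\Phi(y')\le\Phi(y')$ denote the value at $y'$ of a cut at $y'$. For each $s\in S$ with $Ps^2\ge\omega$, draw $g$ and compute

$$X_s=\tfrac12[\tilde\Phi(y+sg)+\tilde\Phi(y-sg)]-\tilde\Phi(y).$$

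Accept if $X_s\le6Ps^2$ for all these $s$. We disregard the negligible failures in Lemmas 2.3–2.5.

If $\operatorname{ex}(y,P)\le\omega$, then $\Delta(y,sg)\le5Ps^2$ and the gap at $y$ is at most $\omega\le Ps^2$. So the test accepts.

Let $\operatorname{ex}(y,KP)>\omega$. Then some tested $s$ has $\varphi(y,s)>15Ps^2$. Indeed, otherwise rounding up gives $\varphi(y,\sigma)\le60P\sigma^2$ for all $\sigma\ge\sqrt{\omega/P}$, since $\sqrt{\omega/P}\ge\delta$. By monotonicity $\operatorname{ex}(y,60P)\le60\omega$, and (2.4) gives $\operatorname{ex}(y,3600P)\le\omega$, a contradiction.

Take the largest such $s$; necessarily $s<1$. Rounding up gives $\operatorname{ex}(y,60P)\le60Ps^2$. As $544\cdot60\le K$, Lemmas 2.4 and 2.5 show that the gaps at $y\pm sg$ are at most $\delta\le Ps^2$. Lemma 2.3 gives $\Delta(y,sg)>7Ps^2$. Thus $X_s>6Ps^2$ and the test rejects. □

## 3 Solutions

### 3.1 Regularized Dual Function

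Build a random tree of depth $d$ whose nodes $\nu$ carry shifts $\zeta_\nu$. The root has depth 0 and shift 0. For every node $\nu$ of depth less than $d$ and every $s\in S$, draw new independent vectors $g_1,\dots,g_B$. The *$s$-children* of $\nu$ are $2B$ nodes $\nu'$ with shifts $\zeta_\nu\pm sg_l$. Let $A_s$ denote the mean over them. The feedback samples a part of the tree when it first needs it, and keeps it afterwards.

Write $\Phi_\nu(y)=\Phi(y+\zeta_\nu)$, and define $\varphi_\nu$ and $\operatorname{ex}_\nu$ by the same shift. At depth $d$ put $\Psi_\nu=\Phi_\nu$. At depth $i<d$ put

$$\Psi_\nu=\max\Big\{\Phi_\nu,\ \max_{s\in S}\big(A_s\Psi_{\nu'}-P_is^2\big)\Big\}. \tag{3.1}$$

Let $\Psi$ be the function at the root. It is convex, and $\Psi\ge\Phi$.

Let $Y$ be the closed unit ball of $\mathbf R^r$. For $j=1,2$, put

$$X^j_{\nu,s}(y)=B^{-1}\sum_{l\le B}\Delta(y+\zeta_\nu,jsg_l).$$

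Call an $s$-child $\nu'$ of a node $\nu$ of depth $i$ *exceptional at $y$* if

$$P_is^2\ge\delta,\qquad \operatorname{ex}_\nu(y,2K^2P_i)\le P_is^2,\qquad \operatorname{ex}_{\nu'}(y,K^3P_i)>\delta.$$

**Lemma 3.1** *Except with negligible probability, the following hold simultaneously for all $y\in Y$, all $s\in S$ and all nodes $\nu$ of depth less than $d$.*

*1) $X^j_{\nu,s}(y)\le2\varphi_\nu(y,js)+\eta(js)^2$ for $j=1,2$, and $\varphi_\nu(y,s)\le2X^1_{\nu,s}(y)+\eta s^2$.*

*2) The vectors attached to $(\nu,s)$ satisfy $B^{-1}\sum_l|g_l|\le2$.*

*3) At most $B$ nodes of the whole tree are exceptional at $y$.*

**Proof.** By (2.2) the tree has at most $\exp(C\Lambda^{3/2})$ nodes. Take a $\delta^2$-net of $Y$ with at most $\exp(Cr\Lambda)$ points.

Apply Lemma 2.3, conditionally on $\zeta_\nu$, at every net point. Each failure probability is at most $2\exp(-r\Lambda^2/16)$, so their sum is negligible. The functions $X^j_{\nu,s}$ and $\varphi_\nu$ are 2-Lipschitz in $y$, and $6\delta^2\le\eta s^2/2$. This proves assertion 1. Assertion 2 follows from the chi-square bound $\mathbf P\{B^{-1}\sum_l|g_l|^2>4\}\le\exp(-crB)$ and a union bound.

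If $\nu'$ is exceptional at $y$, then by (2.5) the nearest net point $\bar y$ satisfies

$$\operatorname{ex}_\nu(\bar y,4K^2P_i)\le P_is^2,\qquad \operatorname{ex}_{\nu'}(\bar y,K^3P_i/2)>\delta. \tag{3.2}$$

Fix $\bar y$ and reveal the Gaussian vectors one at a time, in order of depth. Event (3.2) is determined once the vector creating $\nu'$ is revealed. Given the earlier vectors, its probability is at most $\exp(-\mu/32)$, by Lemma 2.4 with $P=4K^2P_i$.

Any $B$ non-root nodes are created by at least $B/2$ distinct vectors. So they all satisfy (3.2) with probability at most $\exp(-B\mu/64)$. A union bound over net points and sets of nodes gives

$$\exp(Cr\Lambda+CB\Lambda^{3/2}-B\mu/64).$$

This is negligible because $\mu\ge\Lambda^2$ and $B\mu\ge r\Lambda^2$. □

In Lemmas 3.2–3.4 we assume that the conclusions of Lemma 3.1 hold. A scale $s$ is *active* at $(\nu,y)$ if it attains the maximum in (3.1), with $s=0$ standing for the term $\Phi_\nu$.

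**Lemma 3.2** *Let $y\in Y$, let $\nu$ have depth $i$, and put $W=\Psi_\nu(y)-\Phi_\nu(y)\ge0$. Then*

$$W\le\operatorname{ex}_\nu(y,P_i/36). \tag{3.3}$$

*If $i<d$ and $s$ is active, then also*

$$W\le K(\delta+P_is^2),\qquad \operatorname{ex}_\nu(y,KP_i)\le\delta+P_is^2. \tag{3.4}$$

**Proof.** We omit the argument $y$ and use downward induction. At depth $d$, $W=0$. Let $i<d$ and $\eta\le Q\le192P_i$. Since $2Q\le P_{i+1}/36$, the children satisfy $\Psi_{\nu'}\le\Phi_{\nu'}+\operatorname{ex}_{\nu'}(2Q)$. By (2.5) and Lemma 3.1, for every $s\in S$,

$$A_s\Psi_{\nu'}-\Phi_\nu\le X^1_{\nu,s}+\tfrac12\operatorname{ex}_\nu(Q)+\tfrac12X^2_{\nu,s}\le4\operatorname{ex}_\nu(Q)+9Qs^2. \tag{3.5}$$

Taking $Q=P_i/9$ and using (2.4), we get (3.3).

In the other direction, for every $\sigma\in S$,

$$W\ge X^1_{\nu,\sigma}-P_i\sigma^2\ge\tfrac12(\varphi_\nu(\sigma)-3P_i\sigma^2).$$

Rounding up gives $\operatorname{ex}_\nu(12P_i)\le2W+\delta$. This proves (3.4) if $s=0$ is active. If $s>0$ is active, (3.5) with $Q=192P_i$ and (2.4) give

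$$W\le\tfrac14\operatorname{ex}_\nu(12P_i)+1728P_is^2\le\tfrac12W+\tfrac14\delta+1728P_is^2.$$

Hence $W\le\delta/2+3456P_is^2$ and $\operatorname{ex}_\nu(12P_i)\le2\delta+6912P_is^2$. Apply (2.4), noting that $12\cdot6912\le K$. □

### 3.2 Models

Given $y\in Y$, we build a polyhedral minorant of $\Psi$. For a node $\nu$, write $c_\nu(y')=\ell_u(y'+\zeta_\nu)$, where $\ell_u$ is a cut at $y+\zeta_\nu$. To *open* a node $\nu$ of depth $i$, proceed as follows.

1. Compute $c_\nu$. If $i=d$, return $\mathcal L_\nu=c_\nu$.
2. For each $s\in S$ with $P_is^2\ge\delta$, run $\mathrm{Test}(y+\zeta_\nu,2KP_i,P_is^2)$. Call $s$ *used* if the test accepts.
3. For each used $s$ and each $s$-child $\nu'$, run $\mathrm{Test}(y+\zeta_{\nu'},K^3P_i,\delta)$. If it accepts, put $\mathcal L_{\nu'}=c_{\nu'}$. Otherwise open $\nu'$ to obtain $\mathcal L_{\nu'}$.
4. Return $\mathcal L_\nu=\max\{c_\nu,\ \max_{s\text{ used}}(A_s\mathcal L_{\nu'}-P_is^2)\}$.

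The *model at $y$* is the function $\mathcal L$ obtained by opening the root. All cuts and tests use fresh randomness. In the next two lemmas we assume that none of them fails.

Call an affine function *admissible* if it has the form

$$y'\mapsto z(u)^Ty'-\alpha J(u)+\kappa,\qquad \kappa\le1/\eta,$$

where $u$ is a known convex combination of answers. Convex combinations of admissible functions are admissible.

**Lemma 3.3** *The model at $y\in Y$ takes $O(B^2\Lambda^2)$ cuts and tests. It is a maximum of finitely many admissible functions, and*

$$\mathcal L(y')\le\Psi(y')\le\mathcal L(y')+5Kd\,(\delta+L|y'-y|^2)\qquad(y'\in Y). \tag{3.6}$$

**Proof.** By Lemma 2.6, every opened node other than the root is exceptional at $y$. So at most $B+1$ nodes are opened, which gives the count. The left inequality in (3.6) follows from $c_\nu\le\Phi_\nu$.

Each affine piece of $\mathcal L_\nu$ at depth $i$ has the form $z(u)^T(y'+\zeta_\nu)-\alpha J(u)+\kappa$ with $\kappa\le\sum_{j\ge i}1/P_j$. This is clear for cuts. By assertion 2 of Lemma 3.1, averaging over the $s$-children and subtracting $P_is^2$ raises the bound by at most $2s-P_is^2\le1/P_i$. Since $\sum_j1/P_j\le1/\eta$, the pieces of $\mathcal L$ are admissible.

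Fix $y'\in Y$. Put $\omega=\delta+L|y'-y|^2$ and $E_\nu=\Psi_\nu(y')-\mathcal L_\nu(y')$. For an opened node $\nu$ of depth $i$, let $N_\nu$ count the opened nodes of depth $d$ in its subtree. We show by downward induction that

$$E_\nu\le4K(d-i)\omega+N_\nu(2B)^{i-d}(1+\omega). \tag{3.7}$$

At depth $d$ this follows from (2.3), as every gap is at most $1/(2L)$. Let $i<d$, and let $s$ be active at $(\nu,y')$. By (3.4) and (2.5),

$$\operatorname{ex}_\nu(y,2KP_i)\le\tfrac12P_is^2+\omega. \tag{3.8}$$

Suppose first that $P_is^2\le2\omega$. By (3.8) and (2.11), the gap of the cut at $y+\zeta_\nu$ is at most $2\omega$. So $\Phi_\nu(y')\le c_\nu(y')+5\omega$ by (2.3). With (3.4), this gives $E_\nu\le(3K+5)\omega\le4K\omega$.

Suppose now that $P_is^2>2\omega$. By (3.8) the scale $s$ is used, so $E_\nu\le A_sE_{\nu'}$. An $s$-child that is not opened has $\operatorname{ex}_{\nu'}(y,K^4P_i)\le\delta$. Its gap is therefore at most $\delta$, and $\operatorname{ex}_{\nu'}(y',2K^4P_i)\le\omega$ by (2.5). Since $2K^4P_i\le P_{i+1}/36$, (3.3) and (2.3) give $E_{\nu'}\le3\omega$. The opened children satisfy (3.7), and averaging proves (3.7) for $\nu$.

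At the root, $N_\nu(2B)^{-d}\le B^{1-d}\le\delta$. Hence (3.7) implies (3.6). □

### 3.3 Accelerated Shifting

Put $q(y)=\frac12|y|^2$ and $\lambda=(20KdL)^{-1/2}$. The feedback keeps a point $y_k\in Y$ and an admissible function $a_k$, with associated point $x_k\in M$. The minimizer of $a_k+q$ is $v_k=-z(x_k)\in Y$. Initially $y_0=0$ and $a_0$ is a cut at 0.

At step $k$, build the model $\mathcal L$ at $(1-\lambda)y_k+\lambda v_k$. Let $v_{k+1}$ minimize $(1-\lambda)a_k+\lambda\mathcal L+q$ on $\mathbf R^r$; this takes no calls. By the optimality condition, there is a convex combination $a$ of the pieces of $\mathcal L$ such that $a(v_{k+1})=\mathcal L(v_{k+1})$ and $v_{k+1}$ minimizes $(1-\lambda)a_k+\lambda a+q$. Let $u_k$ be the point associated with $a$, and set

$$a_{k+1}=(1-\lambda)a_k+\lambda a,\qquad x_{k+1}=(1-\lambda)x_k+\lambda u_k,\qquad y_{k+1}=(1-\lambda)y_k+\lambda v_{k+1}.$$

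**Remark 3.1** The points $x_k$ are ratios $x(t_k)/t_k$ for the system $\dot x=u$ of [1], taken on the geometric grid $t_{k+1}=t_k/(1-\lambda)$.

**Lemma 3.4** *For $k\ge\lambda^{-1}\ln(4/\tau)$, the point $x_k$ minimizes $\Pi_\alpha$ on $M$ to within $\tau$.*

**Proof.** Let $V_k=(\Psi+q)(y_k)-(a_k+q)(v_k)$. By (3.3), $V_0\le9/P_0+1/(2L)+1/2\le1$.

The point $y_{k+1}$ differs from the centre of the model by $\lambda(v_{k+1}-v_k)$, and $5KdL\lambda^2=1/4\le(1-\lambda)/2$. So (3.6) and convexity of $\mathcal L+q$ give

$$(\Psi+q)(y_{k+1})\le(1-\lambda)(\Psi+q)(y_k)+\lambda(a+q)(v_{k+1})+\tfrac{1-\lambda}2|v_{k+1}-v_k|^2+5Kd\delta.$$

On the other hand,

$$(a_{k+1}+q)(v_{k+1})=(1-\lambda)\big[(a_k+q)(v_k)+\tfrac12|v_{k+1}-v_k|^2\big]+\lambda(a+q)(v_{k+1}).$$

Thus $V_{k+1}\le(1-\lambda)V_k+5Kd\delta$. By (2.2), $5Kd\delta/\lambda\le Cd^{3/2}\epsilon^3\le\tau/4$. Hence $V_k\le\tau/2$ for the stated $k$.

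Admissibility gives $(a_k+q)(v_k)\le-\Pi_\alpha(x_k)+1/\eta$. For every $w\in M$,

$$(\Psi+q)(y_k)\ge(\ell_w+q)(y_k)\ge-\Pi_\alpha(w)-1/(2L).$$

Therefore $\Pi_\alpha(x_k)-\Pi_\alpha(w)\le V_k+1/\eta+1/(2L)\le\tau$. □

**Theorem 3.1** *Let $2\le m\le r$ and $0<\epsilon\le1/2$. There is a randomized feedback that makes at most*

$$(r/m)^{5/2}\,\ln(2m)\;\epsilon^{-1}\exp\big(C\sqrt{\ln(1/\epsilon)}\big)$$

*calls and, for every problem of Section 1.1, outputs an $\epsilon$-solution with probability at least $1-\epsilon$.*

**Proof.** By enlarging $C$, we may assume that $\epsilon$ is below any given absolute constant.

Let Condition 2.1 hold. Run the above scheme for the $O(\Lambda)$ values of $\alpha$ in Lemma 2.1. If no failure occurs, this takes $O(\sqrt{dL}\,B^2\Lambda^4)$ cuts and tests; stop if this budget is exceeded. The budget is polynomial in $1/\epsilon$ and each failure probability is negligible, so the total failure probability is below $\epsilon$. Each cut takes $O(\Lambda^3\ln2m)$ calls. Finally,

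$$\sqrt L\le(r/m)^{1/2}\epsilon^{-1}\exp(C\sqrt\Lambda),\qquad B\le(r/m)\exp(C\sqrt\Lambda),$$

which gives the bound.

If $m/r<\epsilon$, half-space shifting is within the bound by (1.3).

If $\mu<\Lambda^2$, then $r\le(r/m)\exp(C\sqrt\Lambda)$, and cutting planes suffice. A call with $G=0$, $\gamma=0$ gives the value and a subgradient of $f(y)=\max_{u\in M}[y^Tz(u)-\alpha J(u)]$. After $k$ steps, the best value found by the centre of gravity method on $Y$ exceeds the minimum by at most $(1-1/e)^{k/r}$ times the oscillation of the convex objective [4]. Run it on $f+q$ for $O(r\Lambda)$ steps.

Let $\hat f\le f$ be the maximum of the affine functions obtained. The same run is valid for $\hat f+q$, whose oscillation on $Y$ is at most 3. Both $f+q$ and $\hat f+q$ attain their global minima in $Y$, so $\min(\hat f+q)\ge\min(f+q)-\tau$. By the minimax theorem, the best convex combination of the answers minimizes $\Pi_\alpha$ to within $\tau$. Lemma 2.1 completes the proof. □

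## 4 Limits of Accuracy

The arguments below follow the resisting oracle technique of [4] and the random hidden directions of Nemirovski [15] and Woodworth and Srebro [16]. The additional difficulty is that one call acts on $m$ directions at once.

### 4.1 Deterministic Feedbacks

**Theorem 4.1** *Let $r\ge m+2k$. For every deterministic feedback making $k$ calls, there is a linear program as in Section 1.1 on which any output satisfies $|z(x)|\ge k^{-1/2}$.*

**Proof.** Take $n=r$, $F=I$, $b=0$. We choose orthonormal vectors $w_j$ and auxiliary vectors $y_j$ during the run, and put

$$M_j=\operatorname{conv}\{0,w_1,\dots,w_j\},\qquad J_j(x)=-\sum_{i\le j}w_i^Tx/i.$$

At call $j$, choose $w_j$ orthogonal to $p$, to the columns of $G$, and to $w_i,y_i$ for $i<j$. Answer for the problem $(J_j,M_j)$.

Suppose the call is feasible. Its solutions put no weight on the vertex 0, since moving that weight to $w_j$ preserves feasibility and lowers the objective. Let $\pi\ge0$ be an optimal Lagrange multiplier, and put $y_j=p+G\pi$. The function $\alpha J_k(x)+y_j^Tx$ equals $-\alpha/j$ at $w_j$, and takes the larger value $-\alpha/i$ at each later vertex $w_i$. By duality, the call has the same solutions for $(J_k,M_k)$.

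If the call is infeasible, there is $\pi\ge0$ such that $y_j=G\pi$ satisfies $y_j^Tx>\pi^T\gamma$ on $M_j$. Since $0\in M_j$ and the later vertices are orthogonal to $y_j$, the inequality persists on $M_k$.

All answers are thus valid for $(J_k,M_k)$ and lie in $\operatorname{conv}\{w_1,\dots,w_k\}$. Every point of this set has norm at least $k^{-1/2}$. □

So for $r\ge m+2k$, Kryazhimskii's estimate (1.3) is exactly optimal among deterministic feedbacks.

### 4.2 Randomized Feedbacks

In the next two proofs we fix the random choices of the feedback and draw the problem at random. Averaging then gives one problem with the stated failure probability.

**Theorem 4.2** *Let $\epsilon\le c$, $m\le r/2$ and $r\ge C\epsilon^{-3}\Lambda$. Every randomized feedback making at most $c/(\epsilon\Lambda)$ calls fails, with probability at least $1/2$, to find an $\epsilon$-solution of some problem of Section 1.1. In this problem every feasible call has a unique solution.*

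**Proof.** Take $n=r$, $F=I$, $b=0$, $N=\lfloor1/(5\epsilon)\rfloor$ and $\sigma=N^{-3/2}/2$. Let $w_1,\dots,w_N$ be independent uniform unit vectors. Define

$$h_i(x)=N^{-1/2}-i\sigma+\sum_{l=1}^iw_l^Tx,\qquad J_i(x)=|x|^2+\sum_{l=1}^ih_l(x)_+^2,\qquad M_i=\{J_i\le1\}.$$

The problem is $(J,M)=(J_N,M_N)$. It is normalized, $0\in M$, and $J$ is strictly convex.

Choose an integer $H=O(\ln N)$ with $(4/5)^{(H-1)/2}(N+1)\le\sigma/2$. The number of calls is at most $N/H$. In the *ideal run*, call $j$ is answered for $(J_{jH},M_{jH})$. Its data then depend only on $w_1,\dots,w_{(j-1)H}$.

Fix this call and an index $i\ge(j-1)H$. Let $x_i(\xi)$ minimize $J_i$ on the set

$$\mathcal C(\xi)=\{x:\ p^Tx\le\xi,\ G^Tx\le\gamma\},$$

whenever this set is nonempty. Put $\Xi_i=\{\xi:\mathcal C(\xi)\cap M_i\ne\emptyset\}$. Let $W_i$ be the span of $p$, the columns of $G$, and $w_1,\dots,w_i$. Orthogonal projection shows that $x_i(\xi)\in W_i$.

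For $\xi'<\xi$ in $\Xi_i$, strong convexity gives

$$|x_i(\xi')-x_i(\xi)|^2\le J_i(x_i(\xi'))-J_i(x_i(\xi)).$$

These values of $J_i$ lie in $[0,1]$. So the curve $x_i(\Xi_i)$, which lies in the unit ball, has a $(\sigma/4)$-net of size $O(N^3)$. The curve and $W_i$ are independent of $w_{i+1}$, and $\dim W_i\le5r/8$. By concentration on the sphere, the relations

$$|w_{i+1}^Tx_i(\xi)|\le\sigma/2\quad(\xi\in\Xi_i),\qquad \operatorname{dist}(w_{i+1},W_i)\ge1/2 \tag{4.1}$$

hold for all calls and all such $i<N$, except with probability $CN^5\exp(-cr/N^3)\le1/4$. Assume (4.1).

Let $\xi\in\Xi_i$, $x=x_i(\xi)$ and $\chi=h_{i+1}(x)$. Then $\chi\le h_i(x)-\sigma/2$. If $\chi\le0$, we have $x_{i+1}(\xi)=x$, with the same objective value.

If $\chi>0$, move $x$ a distance $2\chi/5$ against the component of $w_{i+1}$ orthogonal to $W_i$. The point stays in $\mathcal C(\xi)$, $J_i$ increases by $4\chi^2/25$, and $h_{i+1}$ becomes at most $4\chi/5$. Hence

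$$J_i(x)+h_{i+1}(x_{i+1}(\xi))_+^2\le\min_{\mathcal C(\xi)}J_{i+1}\le J_i(x)+\tfrac45\chi^2.$$

In both cases,

$$h_{i+1}(x_{i+1}(\xi))_+\le\sqrt{4/5}\,\big(h_i(x_i(\xi))-\sigma/2\big)_+. \tag{4.2}$$

Now let $x$ be the ideal answer to call $j$, and put $\xi=p^Tx$. Since $\alpha>0$, we have $x=x_{jH}(\xi)$. Apply (4.2) $H$ times, starting from a value at most $N+1$. This gives $h_{jH}(x)\le0$. From then on the case $\chi\le0$ repeats, so $J(x)=J_{jH}(x)$ and $h_N(x)\le0$.

Since $J\ge J_{jH}$ and $M\subset M_{jH}$, the point $x$ also solves the true call. An infeasible ideal call is infeasible for $M$ as well. Thus the ideal and true runs coincide.

Any output therefore satisfies $h_N(x)\le0$, that is, $(\sum_lw_l)^Tx\le-N^{-1/2}/2$. By Markov's inequality, $|\sum_lw_l|\le2\sqrt N$ with probability at least $3/4$. So with probability at least $1/2$, any output has $|x|\ge1/(4N)>\epsilon$. □

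When $m/r$ is very small, randomization gains at most a constant factor.

**Theorem 4.3** *Let $\epsilon\le c$ and $r\ge C\epsilon^{-6}(m+\Lambda)$, and let calls return the solution of least norm. Every randomized feedback making $k<1/(128\epsilon^2)$ calls fails, with probability at least $1/2$, to find an $\epsilon$-solution of some problem of Section 1.1.*

**Proof.** Write points of $\mathbf R^{r+1}$ as $x=(z(x),J(x))$. Let $w_1,\dots,w_k$ be independent uniform unit vectors in $\mathbf R^r$. Put $w_{k+1}=0$, $\sigma=1/(2k+2)$ and $a_i=(w_i,-1+i\sigma)$. Let $M_j$ be the convex hull of $a_1,\dots,a_j$ and $\epsilon Y\times\{0\}$, and take $M=M_{k+1}$. Then $J^0\le-1/2$.

In the ideal run, answer call $j$ for $M_j$. Let $\Theta_j$ be the orthogonal projection onto the span of its $p$ and $G$. It is independent of $w_j,\dots,w_k$. By concentration on the sphere, with probability at least $1/2$,

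$$|\Theta_jw_i|\le\epsilon\sigma/4\quad(i\ge j),\qquad |w_i^Tw_l|\le1/(2k)\quad(i\ne l).$$

On this event, for each $i>j$ there is $v\in\epsilon Y$ such that the point $(1-\sigma/2)a_j+(\sigma/2)(v,0)\in M_j$ has the same $\Theta_jz$ as $a_i$. It also has strictly smaller $J$. So call $j$ has the same solution set for $M$ as for $M_j$, and any output $x$ lies in $M_k$.

If $J(x)\le J^0+\epsilon\le-1/4$, then $x$ puts total weight at least $1/4$ on $a_1,\dots,a_k$. Near-orthogonality gives $|z(x)|\ge1/(4\sqrt{2k})-\epsilon>\epsilon$. □

Combining (1.3) with Theorems 3.1, 4.1 and 4.2, we obtain the following.

**Corollary 4.1** *Fix $0<\theta\le1/2$ and let $m=\lfloor\theta r\rfloor$. Let $\epsilon\to0$, with $r$ between $\epsilon^{-4}$ and a fixed power of $1/\epsilon$. The least number of calls that suffices for an $\epsilon$-solution of every problem of Section 1.1 is exactly $\lceil\epsilon^{-2}\rceil$ for deterministic feedbacks. It is $\epsilon^{-1+o(1)}$ for randomized feedbacks with success probability at least $2/3$.*

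**Remark 4.1** Theorem 4.3 with $m=\lceil\Lambda\rceil$ shows that the exponent $5/2$ in (1.4) cannot be lowered below $1/6$. We do not determine its optimal value, nor whether $\exp(C\sqrt\Lambda)$ can be replaced by a power of $\Lambda$.
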